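# A Constant-Factor Cut Condition for Network Flows with Identical Minimum Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the *transshipment problem with identical minimum quantities (TPMQ)*, in which given supplies and demands must be met exactly and every arc must carry either no flow or at least $\lambda$ units. A feasible flow puts at least $\lambda$ units on the boundary of every vertex set whose supplies and demands do not cancel.

We prove that this cut condition is sufficient up to an absolute constant $C$ on every directed graph. For each $\mu\le\lambda/C$, an ordinary flow satisfying it can be turned into a flow with minimum quantity $\mu$ and the same supplies and demands by changing each arc by at most $C\mu$. With a single source or a single sink, this is possible without increasing the cost. Consequently, in uncapacitated networks, the value of the largest feasible minimum quantity can be approximated within a constant factor in polynomial time, whereas any factor below $3/2$ is NP-hard.

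The general rounding theorem is an existence result. Its proof uses spectral results from the recent proof of the strong thin tree conjecture and adds a halving theorem for directed graphs that preserves flow conservation.

**Keywords:** transshipment problem, minimum quantities, integrality gap, thin trees, approximation

## 1 Introduction

Whether given supplies and demands can be met in a network is decided by the classical cut conditions of Gale and Hoffman (cf. [12]). In many applications, however, an arc may only be used above a *minimum quantity*. Examples are lot sizes in transportation and the self-cleaning flow rate of a sewer [6, 15].

In this paper, we ask what replaces the classical cut conditions when all arcs have the same minimum quantity. The problem is defined as follows:

**Definition 1 (Transshipment Problem with Identical Minimum Quantities).**

INSTANCE: *A directed graph $G=(V,R)$, balances $b:V\to\mathbb Z$ with sum zero, capacities $u:R\to\mathbb N\cup\{+\infty\}$, and $\lambda\in\mathbb N$ with $\lambda\le u(r)$ for all $r\in R$.*

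TASK: *Find a $b$-flow $f$ with $f(r)\in\{0\}\cup[\lambda,u(r)]$ for all $r\in R$.*

Let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S\subseteq V$, and let $\delta(S)$ be their union. Functions are extended to sets by summation. For a real function $g$ on the arcs, we write
$$\partial g(S):=g(\delta^+(S))-g(\delta^-(S)).$$
A *$b$-flow* is a function $f:R\to\mathbb Q_{\ge0}$ with $\partial f(v)=b(v)$ for all $v$. It *has minimum quantity $\mu$* if all its nonzero values are at least $\mu$. Given arc costs $c$, its cost is $c(f):=\sum_r c(r)f(r)$. Allowing fractional values does not change feasibility in Definition 1, since fixing the set of used arcs leaves an ordinary flow problem with integral data.

A set $S$ is *balanced* if $b(S)=0$. Some arc on the boundary of an unbalanced set must be used. Hence, every feasible flow $x$ satisfies
$$x(\delta(S))\ge\lambda\qquad\text{for every unbalanced set }S\subseteq V.\tag{1}$$

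Graphs may have parallel arcs, but no loops. Trees and connectivity always refer to the underlying undirected graph.

### 1.1 Previous Work

The maximum flow problem with minimum quantities was introduced by Haugland, Eleyat, and Hetland [6]. Minimum cost versions were studied in [7, 13, 17]. For arc-dependent minimum quantities, both problems are inapproximable unless P = NP [7, 15].

For identical minimum quantities, Thielen and Westphal [15] obtained a $(2-1/\lambda)$-approximation of the maximum flow by using only multiples of $\lambda$. This method cannot meet balances that are not multiples of $\lambda$. We know of no earlier constant-factor guarantee for prescribed balances on general graphs.

Prescribed balances turn the problem into one about connectivity, since every component of the used arcs must be balanced. This links it to the asymmetric traveling salesman problem (ATSP). Asadpour et al. [3] showed how *thin* spanning trees yield cheap tours, and An, Kleinberg, and Shmoys [1] applied them to the bottleneck ATSP. A constant integrality gap for the ATSP was proved by Svensson, Tarnawski, and Végh [14].

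Building on Anari and Oveis Gharan [2] and on Marcus, Spielman, and Srivastava [9], two recent preprints [10, 11] prove the strong thin tree conjecture. We use three results of [10], which are stated in Section 3, and we follow its strategy of repeatedly halving a packing of spanning trees.

### 1.2 Our Contribution

We show that (1) is sufficient up to an absolute constant $C$ (Theorem 5). If a $b$-flow $x$ satisfies (1) and $0<\mu\le\lambda/C$, then there exists a $b$-flow $f$ with minimum quantity $\mu$ and
$$|f(r)-x(r)|\le C\mu\qquad\text{for all }r\in R.$$
No assumption on the graph or the balances is needed, and the balances are met exactly.

Thus, one linear program either shows that an instance is infeasible or certifies that, for every $0<\varepsilon\le1$, it is feasible with minimum quantity $\varepsilon\lambda/C$ and capacities $(1+\varepsilon)u$. Without capacities, this determines the largest feasible minimum quantity within a constant factor. Some constant loss is unavoidable unless P = NP (Theorem 1).

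If no nonempty proper subset of the sources and sinks is balanced, the rounding need not increase the cost (Corollary 1). This covers all networks with a single source or a single sink. The same argument gives closed walks through given terminals whose cost and congestion are simultaneously within a constant factor of the relaxation (Corollary 2).

Thin trees alone give the rounding theorem when no nonempty proper vertex set is balanced. In general, there are two further difficulties:

- A vertex of balance zero need not be visited, but it may be overloaded by the paths that connect the other vertices. We handle this by a halving theorem that preserves both connectivity and flow conservation (Sections 3 and 4).
- Balanced sets can be nested to any depth, so rounding errors could accumulate. We prevent this by an induction with prescribed boundary values (Section 5).

Our general theorem proves that $f$ exists. We give a polynomial time construction of $f$ only when no nonempty proper vertex set is balanced. The constant $C$ is large, and we do not evaluate it.

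## 2 The Cut Relaxation and Hardness on Bipartite Graphs

We start with the complexity of the relaxation and of the problem itself. The *cut relaxation* consists of the constraints $\partial x=b$, $0\le x\le u$, and (1).

**Lemma 1.** *Linear functions can be optimized over the cut relaxation in polynomial time, even if $\lambda$ is a variable.*

*Proof.* By the ellipsoid method, it suffices to separate (1). Compute a Gomory–Hu tree for the weights $x$ (cf. [12]) and consider its edges of weight less than $\lambda$. If one of them defines an unbalanced cut, this cut violates (1). Otherwise, deleting these edges splits the tree into balanced components. Every set $S$ with $x(\delta(S))<\lambda$ is a union of such components, so (1) holds. $\square$

For an uncapacitated network, let $\lambda^*$ be the supremum of the minimum quantities of its $b$-flows, with $\lambda^*=0$ if there is no $b$-flow. We use a reduction from the Hamiltonian cycle problem in bipartite graphs (cf. [5]).

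**Theorem 1.** *For every fixed $0<\varepsilon<1/2$, it is strongly NP-hard to approximate $\lambda^*$ within a factor of $3/2-\varepsilon$, even if every arc leads from a source to a sink.*

*Proof.* Take a bipartite graph with $n\ge2$ vertices on each side, direct its edges from left to right, and let $M:=\lceil3n/\varepsilon\rceil$. Every left vertex has supply $2M+1$. One right vertex $t$ has demand $2M+n$, and the others have demand $2M$.

First suppose that there is a Hamiltonian cycle. Put $M$ units on each of its edges. Route the remaining $n$ units to $t$ along the cycle, decreasing the flow on arcs that are traversed backwards. This shows $\lambda^*\ge M-n$.

Conversely, suppose that a $b$-flow has minimum quantity greater than $(2M+n)/3$. Then every vertex is incident to one or two used arcs. A component of the used arcs that avoids $t$ would have a balance congruent modulo $2M$ to its number of left vertices, which lies between $1$ and $n$. Hence, the used arcs form a connected graph.

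If a vertex had only one used arc, this arc would carry at least $2M$ units. At its other end, at most $n$ units would remain, which is too little for a second arc. This contradicts connectivity, so the used arcs form a Hamiltonian cycle. Finally, $3(M-n)/(2M+n)>3/2-\varepsilon$. $\square$

## 3 A Halving Theorem for Directed Graphs

In this section, we split a highly connected directed graph into two highly connected halves that send almost the same net flow across every cut.

We repeatedly use Hoffman's theorem (cf. [12]). Given arc bounds $\underline g\le\overline g$ and a vertex function $\beta$ with sum zero, there is a function $g$ with $\underline g\le g\le\overline g$ and $\partial g=\beta$ if and only if
$$\beta(S)\le\overline g(\delta^+(S))-\underline g(\delta^-(S))\qquad\text{for all }S.$$

Let $H$ be a directed graph with at least two vertices that contains $k$ arc-disjoint spanning trees. Write $d(S):=|\delta(S)|$, and $d_A(S):=|A\cap\delta(S)|$ for an arc set $A$. Let $a_r$ be the signed incidence vector of arc $r$. We need the following known results.

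**(F1)** [10, main theorem] $H$ has a spanning tree $T$ with $d_T(S)\le(C_0/k)\,d(S)$ for all $S$, where $C_0$ is an absolute constant.

**(F2)** [10, Section 4, shortcut extraction] If $k$ exceeds an absolute constant, there is a positive definite matrix $X\succeq\sum_r a_ra_r^{\mathsf T}$ with the following two properties. First, $\mathbf 1_S^{\mathsf T}X\mathbf 1_S\le3d(S)$ for all nonempty proper vertex sets $S$. Second, the arcs with $a_r^{\mathsf T}X^{-1}a_r\le4k^{-1/2}$ contain $q:=\lfloor(1-k^{-1/16})k\rfloor$ disjoint spanning trees.

**(F3)** [10, Section 5] Let $B$ be the union of $q$ disjoint spanning trees and let $\rho>0$. There are vectors $z_r$, $r\in B$, with $\sum_r z_rz_r^{\mathsf T}=I$ and $\|z_r\|^2\le(1+\rho)/q$, such that every $A\subseteq B$ with $\sum_{r\in A}z_rz_r^{\mathsf T}\succeq\alpha I$, $\alpha>0$, contains $\lfloor\alpha q/(1+\rho)\rfloor$ disjoint spanning trees.

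**(F4)** [8], extending [9]. For any finitely many vectors $v_i$, there are signs $\sigma_i\in\{\pm1\}$ such that, in the operator norm,
$$\Big\|\sum_i\sigma_iv_iv_i^{\mathsf T}\Big\|\le4\Big\|\sum_i\|v_i\|^2v_iv_i^{\mathsf T}\Big\|^{1/2}.$$

Assume that $k$ is large. Let $B$ be the union of the $q$ trees in (F2), take the vectors in (F3) for $\rho=1/k$, and set $\zeta:=48k^{-1/4}$. The next lemma is the stacking argument of [10], applied to an arbitrary subset of $B$.

**Lemma 2.** *Every $A\subseteq B$ has a signing $\sigma:A\to\{\pm1\}$ with*
$$|\sigma(A\cap\delta(S))|\le\zeta\,d(S)\ \text{ for all }S,\qquad\Big\|\sum_{r\in A}\sigma(r)z_rz_r^{\mathsf T}\Big\|\le\zeta.$$

*Proof.* The vectors $v_r:=(X^{-1/2}a_r,z_r)$ satisfy $\sum_{r\in A}v_rv_r^{\mathsf T}\preceq2I$ and $\|v_r\|^2\le8k^{-1/2}$. By (F4), some signed sum of their outer products has norm at most $16k^{-1/4}$. Its second diagonal block gives the second claim. The quadratic form of its first diagonal block at $X^{1/2}\mathbf 1_S$ equals $\sigma(A\cap\delta(S))$, so the first claim follows from (F2). $\square$

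Lemma 2 ignores directions. It may give the sign $+1$ to all arcs leaving a set and $-1$ to all arcs entering it. To rule this out, we sign the arcs in batches and use a routing of the error made so far to guide the next batch. This is in the spirit of Blackwell's approachability argument [4].

Property (c) below, on its own, amounts to the weak circular flow theorem of Thomassen [16]. We need it for a signing that also satisfies (a) and (b).

**Theorem 2.** *There is an absolute constant $k^*$ with the following property. Let $H$ be a directed graph with at least two vertices and $k\ge k^*$ disjoint spanning trees, and let $\eta:=k^{-1/20}$. Then the arcs of $H$ have a signing $\sigma$ such that:*

*(a) each sign class contains at least $(1-\eta)k/2$ disjoint spanning trees;*

*(b) $|\sigma(\delta(v))|\le\eta\,d(v)$ for every vertex $v$;*

*(c) there is an arc function $g$ with $|g|\le\eta$ and $\partial g=\partial\sigma$.*

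*Proof.* Let $N$ be the power of two with $k^{1/8}\le N<2k^{1/8}$. Halving $B$ repeatedly by Lemma 2 gives a partition $B_1,\dots,B_N$ with
$$|d_{B_i}(S)-d_B(S)/N|\le\zeta\,d(S)\qquad\text{for all }i\text{ and }S.\tag{2}$$
Indeed, each step halves the previous error and adds at most $\zeta d(S)/2$.

*Signing the arcs of $B$.* We sign $B_1,\dots,B_N$ in this order. Let $\beta_i$ be the result of applying $\partial$ to the signs on $B_1\cup\dots\cup B_i$. We maintain
$$\beta_i(S)\le\frac2N\,d_B(S)+6i\zeta\,d(S)\qquad\text{for all }S,\tag{3}$$
which holds for $\beta_0=0$.

Assume (3) for some $i<N$ and let $A:=B_{i+1}$. By (2),
$$\beta_i(S)\le2d_A(S)+(6i+2)\zeta\,d(S).$$
Hoffman's theorem therefore gives $\beta_i=\partial p+\partial h$, where $p$ is supported on $A$, $|p|\le2$, and $|h|\le(6i+2)\zeta$.

Let $A^+:=\{r\in A:p(r)\ge0\}$ and $A^-:=A\setminus A^+$. Sign these two sets separately by Lemma 2. Checking both possible signs shows
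$$|p(r)+\sigma(r)|\le\begin{cases}2+\sigma(r)&\text{for }r\in A^+,\\2-\sigma(r)&\text{for }r\in A^-.\end{cases}$$
Summing over $A\cap\delta(S)$, we obtain
$$\begin{aligned}\beta_{i+1}(S)&\le2d_A(S)+\sigma(A^+\cap\delta(S))-\sigma(A^-\cap\delta(S))+(6i+2)\zeta\,d(S)\\&\le2d_A(S)+(6i+4)\zeta\,d(S).\end{aligned}$$
Together with (2), this proves (3) for $i+1$.

Since $N\zeta=\mathcal O(k^{-1/8})$, we end with $\beta_N(S)\le\mathcal O(k^{-1/8})\,d(S)$. Moreover, the signing of $B$ consists of $2N$ signings from Lemma 2. Hence, $|\sigma(B\cap\delta(v))|\le2N\zeta\,d(v)$, and the sum of the matrices $z_rz_r^{\mathsf T}$ over either sign class is at least $(1/2-N\zeta)I$. By (F3), each class contains $(1-\mathcal O(k^{-1/16}))k/2$ disjoint spanning trees.

*Signing the remaining arcs.* Take a copy of the tree $T$ from (F1) and attach two new leaves $v^+,v^-$ to each vertex $v$. Represent each arc $(v,v')\notin B$ by an arc from $v^+$ to $(v')^-$ with value $1/2$. These values extend to a circulation by suitable, possibly negative, values on the enlarged tree.

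Round this circulation to an integral one, changing every value by less than one. Give an arc the sign $+1$ if it is rounded to $1$, and $-1$ otherwise. By conservation at the new leaves, these signs contribute at most $4\le4d(v)/k$ to $|\sigma(\delta(v))|$. By conservation on $S$ together with its leaves, they contribute at most $2d_T(S)\le2C_0d(S)/k$ to $\partial\sigma(S)$.

For sufficiently large $k$, we obtain (a), (b), and $\partial\sigma(S)\le\eta\,d(S)$ for all $S$. The last inequality gives (c) by Hoffman's theorem. $\square$

From now on, we fix an integer $k^*$ as in Theorem 2 that is so large that $\sum_{j\ge0}(2^jk^*)^{-1/20}\le1/4$, and we set $\theta:=8k^*$.

## 4 Rounding with Highly Connected Terminals

We now round flows whose sources and sinks all belong to one highly connected set $W$ of *terminals*. Balances may be rational from here on. A set $S$ *splits* $W$ if both $S\cap W$ and $W\setminus S$ are nonempty.

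A *path system on $W$* is a multiset $\mathcal P$ of directed paths, each with two distinct ends in $W$ and no inner vertex in $W$. Replacing each path by one arc gives a directed graph $H(\mathcal P)$ on $W$. We denote the number of paths that use arc $r$ by $\chi_{\mathcal P}(r)$.

Our first tool is a variant of the splitting-off theorems of Lovász and Mader (cf. [12]).

**Theorem 3.** *Let $D$ be a directed graph in which all degrees are even, and let $W$ be a set of at least two vertices. Suppose that every vertex outside $W$ has equal indegree and outdegree, and that $d(S)\ge2k$ whenever $S$ splits $W$. Then $D$ contains a system $\mathcal P$ of arc-disjoint paths on $W$ such that $H(\mathcal P)$ has $k$ disjoint spanning trees.*

*Proof.* Let $(s,v)$ be an arc with $v\notin W$. We show that it can be replaced, together with some arc $(v,t)$, by an arc $(s,t)$ without violating the assumptions. Loops are deleted.

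Call a set $S$ *tight* if it splits $W$, contains $s$, avoids $v$, and has $d(S)=2k$. All cuts are even, so the replacement works unless $t$ lies in a tight set.

Let $S$ and $S'$ be tight. Because of the arc $(s,v)$,
$$d(S\setminus S')+d(S'\setminus S)\le d(S)+d(S')-2<4k.$$
Thus, one of the two differences contains no terminal. Then $S\cap S'$ and $S\cup S'$ both split $W$, and $S\cup S'$ is tight by submodularity.

Hence, if there is a tight set, the union $S$ of all tight sets is tight. Since $d(S\cup\{v\})\ge d(S)$, at most half of the arcs at $v$ have their other end in $S$. One of these is $(s,v)$, so some arc $(v,t)$ has $t\notin S$.

Repeating the replacement leaves a $2k$-edge-connected graph on $W$. It has $k$ disjoint spanning trees by the theorem of Nash-Williams and Tutte. Its arcs correspond to arc-disjoint walks in $D$, which we shorten to paths. $\square$

The second tool shows that it suffices to reach the minimum quantity on a tree.

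**Lemma 3.** *Let $y\ge0$ be a real arc function with $\partial y=b$, and let $c$ be arc costs. Suppose that $y\ge2$ on a tree $T$ that contains all vertices of nonzero balance. Then there is a $b$-flow $f$ with minimum quantity $1$ such that $c(f)\le c(y)$ and*
$$|f(r)-y(r)|<1,\qquad f(\delta^-(v))<y(\delta^-(v))+1\qquad\text{for all }r\text{ and }v.$$
*If $b$ is integral, so is $f$.*

*Proof.* Let $h$ be the function supported on $T$ with $\partial h=b$. It is rational, and it is integral if $b$ is. The function $y-h$ is a circulation, possibly with negative values.

Split each vertex into an entry and an exit joined by an arc. By the integrality of circulation polytopes, $y-h$ can be rounded to an integral circulation $p$ of no greater cost, changing each arc value and each vertex inflow by less than one. Then $f:=h+p$ is a nonnegative integer on each arc outside $T$ and exceeds $1$ on $T$. $\square$

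**Theorem 4.** *Let $x$ be a $b$-flow and let $W\ne\emptyset$ contain all vertices of nonzero balance. Suppose that $x(\delta(S))\ge\theta$ whenever $S$ splits $W$. Then, for any arc costs $c$, there is a $b$-flow $f$ with minimum quantity $1$ such that:*

*(a) $|f(r)-x(r)|\le2\theta$ for all arcs $r$;*

*(b) $f(\delta(v))\le3x(\delta(v))+4\theta$ for all $v\notin W$;*

*(c) $c(f)\le c(x)$;*

*(d) the used arcs connect $W$, and $f$ is integral if $b$ is.*

*Proof.* If $|W|=1$, apply Lemma 3 to $x$ and the tree without arcs. Now let $|W|\ge2$.

We maintain a terminal set $W'\supseteq W$, a path system $\mathcal P$ on $W'$, a weight $w>0$, and an integer $k$ such that $H(\mathcal P)$ has $k$ disjoint spanning trees. We also maintain a *passive flow* $p\ge0$ such that
$$y:=p+w\chi_{\mathcal P}$$
satisfies $\partial y=b$. We call $w\chi_{\mathcal P}(\delta(v))$ the *load* of $v$.

*Promotion.* If a vertex $v\notin W'$ lies on at least $k$ paths, we may *promote* it by adding it to $W'$ and cutting all these paths at $v$. This changes neither $y$ nor any load.

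It also preserves the $k$ spanning trees. By the Nash-Williams–Tutte criterion, we must check that every partition of the new terminal set into $j$ parts is crossed by at least $k(j-1)$ arcs. If $\{v\}$ is not a part, cutting the paths does not decrease the number of crossing arcs. If $\{v\}$ is a part, at least $k(j-2)$ arcs crossed the other parts before, and each cut path adds at least one crossing arc.

*Initialization.* Choose an even integer $M>0$ such that all values $Mx(r)$ are even integers. Apply Theorem 3 with $k:=M\theta/2$ to the graph with $Mx(r)$ copies of each arc $r$, and promote vertices as long as possible.

Now every arc with an end outside $W'$ lies on fewer than $k$ paths. An arc with both ends in $W'$ can only occur as a path by itself. We keep at most $k$ copies of each such path, since $k$ trees use no more. Set $w:=1/M$ and $p:=x-w\chi_{\mathcal P}$. Then $y=x$, $kw=\theta/2$, and $p(r)\ge x(r)-\theta/2$.

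Finally, subdivide every arc by a *midpoint* of balance zero, sharing its cost equally between the two halves. Midpoints start outside $W'$ and have load at most $\theta$.

*Rounds.* While $k\ge k^*$, promote vertices as long as possible and then apply Theorem 2 to $H(\mathcal P)$. This yields $\eta$, $\sigma$, and $g$. Change the flow along each path $P$ by
$$w(1-\eta)\bigl(\sigma(P)-g(P)\bigr).$$
By Theorem 2(c), this preserves all balances. After replacing $(\sigma,g)$ by $(-\sigma,-g)$ if necessary, it does not increase the cost.

The new flow along $P$ is
$$w(1-\eta)\bigl(1+\sigma(P)\bigr)+w\bigl(\eta-(1-\eta)g(P)\bigr).$$
The second summand lies in $[0,2\eta w]$, and we add it to the passive flow. We keep only the paths of sign $+1$ and replace $w$ and $k$ by
$$w':=2(1-\eta)w,\qquad k':=\lceil(1-\eta)k/2\rceil.$$
By Theorem 2(a), the new system has $k'$ disjoint spanning trees.

*Analysis.* We have $k'\le k/2$, so the values of $\eta$ in all rounds sum to at most $1/4$. Moreover, $(1-\eta)^2kw\le k'w'\le kw$. Therefore,
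$$\theta/4\le kw\le\theta/2$$
throughout. At the end, $1\le k<k^*$, so $w\ge2$ and $H(\mathcal P)$ is connected.

Let $L(v)$ be the maximum of $2\theta$ and the initial load of $v$. Consider the moment when Theorem 2 is applied. If $v\in W'$, then Theorem 2(b) shows that its load is multiplied by at most $(1-\eta)(1+\eta)\le1$. If $v\notin W'$, its load is less than $2kw\le\theta$ and at most doubles. Thus, the load of $v$ never exceeds $L(v)$.

It follows that $p(\delta(v))$ grows by at most $2\eta L(v)$ in a round, and by at most $L(v)/2$ in total. The final flow therefore satisfies
$$y(\delta(v))\le x(\delta(v))+\tfrac32L(v).\tag{4}$$

By conservation, both halves of an arc carry the same amount of $y$, so we can undo the subdivision. Applying (4) to midpoints, and using that $p$ never decreases, gives
$$x(r)-\tfrac12\theta\le y(r)\le x(r)+\tfrac32\theta.$$
For an original vertex, we have $L(v)\le x(\delta(v))+2\theta$, so (4) gives $y(\delta(v))\le\frac52x(\delta(v))+3\theta$.

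The arcs with $y\ge2$ connect $W$, so Lemma 3 applies. It changes each arc by less than $1$ and increases $y(\delta(v))$ by less than $2$ for $v\notin W$. This proves (a)–(d). $\square$

We call $b$ *indecomposable* if no nonempty proper subset of the vertices of nonzero balance is balanced. This holds, in particular, if there is only one source or only one sink. Taking these vertices as $W$ (or any single vertex if $b=0$) and applying Theorem 4 to $x/\mu$ yields the following corollary:

**Corollary 1.** *Let $b$ be indecomposable, let $x$ be a $b$-flow satisfying (1), and let $0<\mu\le\lambda/\theta$ be rational. For any arc costs $c$, there is a $b$-flow $f$ with minimum quantity $\mu$ such that $c(f)\le c(x)$ and $|f(r)-x(r)|\le2\theta\mu$ for all $r$.*

In particular, if $x$ is an optimal solution of the cut relaxation, then $f$ costs no more than any feasible solution of the original instance.

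For $b=0$, applying Theorem 4 to $\theta x/2$ and taking an Euler tour of the component that contains $W$ gives the following corollary:

**Corollary 2.** *Let $x\ge0$ be a rational circulation with $x(\delta^+(S))\ge1$ whenever $S$ splits a given nonempty set $W$, and let $c\ge0$. Then some closed walk visits all of $W$, costs at most $\theta c(x)/2$, and uses each arc $r$ at most $\theta x(r)/2+2\theta$ times.*

## 5 Rounding with Arbitrary Balances

We now remove the assumption on the balances. The idea is to contract the parts of the network that are weakly connected to a root, round the rest by Theorem 4, and then continue inside the contracted parts. As in Thomassen's induction [16], each part inherits fixed values on its boundary. Inside each part, we start again from the original flow $x$, so errors do not accumulate.

Set $C:=90\theta^2$. Until Theorem 5, we fix a $b$-flow $x$ such that
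$$x(\delta(S))\ge C\qquad\text{for every unbalanced set }S,\tag{5}$$
and we delete all arcs with $x(r)=0$.

A *cell* is a nonempty balanced set $A$ such that every nonempty balanced set $S\subsetneq A$ has an arc to $A\setminus S$.

**Lemma 4.** *Every nonempty balanced set $A$ has a partition into cells with the following property. If $y\ge0$ satisfies $\partial y(v)=b(v)$ for all $v\in A$, then $y(\delta(A'))\le y(\delta(A))$ for each cell $A'$ of the partition.*

*Proof.* If $A$ is not a cell, choose a nonempty balanced set $S\subsetneq A$ with no arc to $A\setminus S$. Then $A\setminus S$ is balanced as well, and
$$\delta^+(S)\subseteq\delta^+(A),\qquad\delta^-(A\setminus S)\subseteq\delta^-(A).$$
For every balanced $Z\subseteq A$, we have $y(\delta(Z))=2y(\delta^+(Z))=2y(\delta^-(Z))$. Hence, neither part has a larger boundary than $A$. We continue with the two parts. $\square$

**Lemma 5.** *Let $A$ be a cell. Suppose that rational values $f(r)\in\{0\}\cup[1,\infty)$ are given on $\delta(A)$ with*
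$$f(\delta^+(A))=f(\delta^-(A)),\qquad x(\delta(A))+f(\delta(A))\le10\theta.$$
*Then $f$ extends to the arcs inside $A$ such that $\partial f(v)=b(v)$ for all $v\in A$. Each new value is rational, lies in $\{0\}\cup[1,\infty)$, and satisfies $|f(r)-x(r)|\le C$.*

*Proof.* We use induction on $|A|$. The case $|A|=1$ is trivial. For $S\subseteq A$, let $\delta_A(S)$ denote the set of arcs between $S$ and $A\setminus S$, in either direction. Set $U:=20\theta^2$.

*Step 1: Small demands can be routed inside $A$.* Let $\beta:A\to\mathbb Q$ satisfy $\beta(A)=0$ and $\beta(S)\le U$ for all $S\subseteq A$. We claim that there is a rational function $g$ on the arcs inside $A$ with
$$\partial g=\beta,\qquad-\min\{x(r)/4,U\}\le g(r)\le U.\tag{6}$$

We check Hoffman's condition for a nonempty set $S\subsetneq A$. If there is an arc from $S$ to $A\setminus S$, its upper bound suffices. Otherwise, $S$ is unbalanced because $A$ is a cell. By (5), the arcs from $A\setminus S$ to $S$ then carry at least $C-10\theta\ge4U$ units of $x$, so their lower bounds suffice.

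*Step 2: Connecting the boundary to a root.* Fix $t\in A$. For $v\in A$, let $m(v)$ be the sum of $x(r)+f(r)$ over the arcs of $\delta(A)$ incident to $v$. Let $\gamma(v)$ be the net outflow of $x-f$ at $v$ on the same arcs. Then
$$m(A)\le10\theta,\qquad|\gamma(v)|\le m(v),\qquad\gamma(A)=0.$$
Define
$$\beta_1(v):=\theta m(v)\ \text{ for }v\ne t,\qquad\beta_1(t):=-\theta m(A\setminus\{t\}),\qquad\beta_2:=\gamma-\beta_1.$$
Since $(\theta+1)m(A)\le U$, Step 1 provides functions $g_1,g_2$ for $\beta_1,\beta_2$.

Let $y:=x+g_1+g_2$ inside $A$ and $y:=f$ on $\delta(A)$. Then $\partial y(v)=b(v)$ for all $v\in A$. By (6), every arc inside $A$ satisfies
$$y(r)\ge x(r)/2,\qquad y(r)\ge|g_1(r)|,\qquad|y(r)-x(r)|\le2U.\tag{7}$$
For the middle inequality, note that $y(r)\ge g_1(r)$ always holds and that $-g_1(r)\le x(r)/4$. Consequently,
$$y(\delta_A(S))\ge\partial g_1(S)=\theta\,m(S)\qquad\text{for all }S\subseteq A\setminus\{t\}.\tag{8}$$

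*Step 3: Finding the next cells.* Call $S\subseteq A\setminus\{t\}$ *light* if $y(\delta_A(S))<\theta$. Let $W$ be the set of vertices of $A$ that lie in no light set. Then $t\in W$, and $y(\delta_A(S))\ge\theta$ whenever $S\subseteq A$ splits $W$.

Choose a cover of $A\setminus W$ by light sets whose total size is minimum. For any two of its sets,
$$y(\delta_A(S\setminus S'))+y(\delta_A(S'\setminus S))\le y(\delta_A(S))+y(\delta_A(S'))<2\theta.$$
One of the two differences is therefore light. By minimality, the sets of the cover are disjoint.

Let $S$ be a light set. By (8), $m(S)<1$. Thus, $f$ is less than $1$, and hence zero, on every arc of $\delta(A)$ incident to $S$. Together with (7), this gives
$$y(\delta(S))<\theta,\qquad x(\delta(S))<2\theta+1\le3\theta.$$
In particular, $S$ is balanced by (5). Applying Lemma 4 to the sets of the cover partitions $A\setminus W$ into cells $A'$ with
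$$y(\delta(A'))<\theta,\qquad x(\delta(A'))\le3\theta.\tag{9}$$

*Step 4: Rounding and recursion.* In the subgraph induced by $A$, contract each of these cells and delete the loops. The flow $y$ is conserved at each contracted vertex, since the cell is balanced and its arcs in $\delta(A)$ carry no flow.

We can therefore apply Theorem 4 to $y$ in this graph, with terminal set $W$ and the balances that $y$ has there. This defines $f$ on all arcs inside $A$ that are not inside one of the new cells. These values lie in $\{0\}\cup[1,\infty)$ and differ from $x$ by at most $2U+2\theta\le C$. Together with the given boundary values, they satisfy $\partial f(v)=b(v)$ for all $v\in W$.

For each new cell $A'$, the flow $f$ is now defined on all of $\delta(A')$, with equal inflow and outflow. By Theorem 4(b) and (9),
$$x(\delta(A'))+f(\delta(A'))\le3\theta+(3\theta+4\theta)=10\theta.$$
Since $t\notin A'$, the induction hypothesis extends $f$ to the arcs inside $A'$. $\square$

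By Lemma 4, the set $V$ has a partition into cells $A$ with $x(\delta(A))=0$, so no arcs run between these cells. Applying Lemma 5 to each of them gives a $b$-flow with minimum quantity $1$ that differs from $x$ by at most $C$ on every arc.

If a flow satisfies (1) and $\mu\le\lambda/C$, then dividing it by $\mu$ gives (5). This proves our main theorem:

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $x$ be a $b$-flow in a directed graph such that $x(\delta(S))\ge\lambda$ for every set $S$ with $b(S)\ne0$. Then, for every rational $0<\mu\le\lambda/C$, there is a $b$-flow $f$ that uses only arcs used by $x$ and satisfies*
$$f(r)\in\{0\}\cup[\mu,\infty)\qquad\text{and}\qquad|f(r)-x(r)|\le C\mu\qquad\text{for all }r\in R.$$

Combining Lemma 1 with Theorem 5 for $\mu=\varepsilon\lambda/C$, and using $\lambda\le u(r)$, we obtain the following corollary:

**Corollary 3.**

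*(a) For an instance of TPMQ, one can decide in polynomial time whether the cut relaxation is feasible. If it is not, the instance is infeasible. If it is, then for every rational $0<\varepsilon\le1$ there exists a $b$-flow with*
$$f(r)\in\{0\}\cup[\varepsilon\lambda/C,\ (1+\varepsilon)u(r)]\qquad\text{for all }r\in R.$$

*(b) In an uncapacitated network that has a $b$-flow, the supremum $\bar\lambda$ of the values $\lambda$ for which the cut relaxation is feasible can be computed in polynomial time. It satisfies $\bar\lambda/C\le\lambda^*\le\bar\lambda$.*

Note that, if no nonempty proper subset of $V$ is balanced, a flow as in Theorem 5 (with a different absolute constant) can be computed in polynomial time. By [11], a spanning tree containing at most a $C_1/k$ fraction of every cut of a $k$-edge-connected multigraph can be found in polynomial time, where $C_1$ is an absolute integer constant and multiplicities may be given in binary.

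Scale to $\mu=1$ and assume $\lambda\ge2C_1$. Every cut has weight at least $2C_1$ under $\bar x:=\min\{x,2C_1\}$, so we can find a spanning tree $T$ of used arcs with $2d_T(S)\le\bar x(\delta(S))$ for all $S$. A flow computation gives $g$ with $|g|\le\bar x$ and $\partial g=2\partial\mathbf 1_T$. Lemma 3 then applies to $x+2\cdot\mathbf 1_T-g$.

Also note that [11] develops polynomial time counterparts of (F2)–(F4). We expect that they make Theorem 5 constructive in general, but we do not prove this here. Whether the cost guarantee of Corollary 1 extends to arbitrary balances remains open.
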